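# Glauber Dynamics for the Antiferromagnetic Ising Model on Convergent Dense Graph Sequences: A Sharp Quadratic Lower Bound at Low Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Acharyya and Štefankovič proved that ferromagnetic Ising Glauber dynamics on a convergent dense graph sequence is exponentially slow beyond a spectral threshold. We determine how much of this lower bound survives for the zero-field antiferromagnet. Let $\lambda_-(W)$ be the magnitude of the most negative eigenvalue of the limit graphon $W$. If $\beta\lambda_-(W)>1$, the mixing time is $\Omega(n^2)$, and it is exponential when $W$ is a step graphon. For general graphons the quadratic bound is optimal. We give one explicit graphon for which, at every $\beta$ beyond its threshold, the possible orders of the mixing time are exactly the functions between $n^2$ and $e^{o(n)}$. For random graphs sampled from this graphon, at the same temperatures, we find the limit law of $n^{-1/2}\log\tau_{mix}$.

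**Keywords and phrases** Glauber dynamics, antiferromagnetic Ising model, graphons, lower bounds

## 1 Introduction

The Glauber dynamics for the ferromagnetic Ising model on the complete graph changes from fast to exponentially slow at one temperature [16]. Acharyya and Štefankovič [1] extended this to dense graphs converging to a graphon $W$. The mixing time is $O(n\log n)$ when $\beta\lambda_1(W)<1$ and $e^{\Omega(n)}$ when $\beta\lambda_1(W)>1$. Only at the critical temperature can the graphon fail to decide between fast and slow mixing. Their lower bound follows a familiar principle: several dominant phases create a bottleneck.

We ask how far this picture extends when the sign of the interaction is reversed. The antiferromagnet also has a spectral threshold. Below it the relaxation time is linear [12], and above it there are several dominant phases. We show that exponential slowness follows for step graphons, but that the best lower bound valid for all graphons is $\Omega(n^2)$. The extremal example is simple: take $n$ equally spaced points on a circle, and join two of them when they form an obtuse angle at the center. On this graph the dynamics mixes in $\Theta(n^2)$ steps at every fixed temperature beyond the threshold.

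In this example the dominant phases form a circle, and the chain can travel along it. Irregularities that vanish in the graph limit put a potential on the circle. We express the mixing time in terms of this potential, and deduce that moving $o(n)$ points produces any subexponential order of growth from $n^2$ upwards. Thus the single undecided temperature of [1] becomes the whole low temperature regime.

## 2 Background

### 2.1 Antiferromagnetic Ising Model (with no external field)

For a graph $G$ on $\{1,\dots,n\}$ and a fixed $\beta>0$, the Gibbs measure on $\{\pm1\}^n$ is
$$\mu(\sigma)\propto\exp\Big(-\frac\beta n\sum_{\{i,j\}\in E(G)}\sigma_i\sigma_j\Big).\tag{1}$$

### 2.2 Glauber Dynamics

One step resamples a uniformly chosen spin from its conditional law. The transition matrix $P$ is an average of orthogonal projections in $L^2(\mu)$, so it is positive semidefinite. Let $\tau_{mix}$ be the worst-case time to reach total variation distance $1/4$, and put
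$$\mathcal D(f)=\sum_i\mathbb E\,\mathrm{Var}(f\mid\sigma_{-i})=n\langle f,f-Pf\rangle_\mu,\qquad \tau_{rel}=n\sup_f\frac{\mathrm{Var}_\mu f}{\mathcal D(f)}.$$
We use two standard facts [17]. First, $(\tau_{rel}-1)\log2\le\tau_{mix}=O(n\tau_{rel})$. Second, changing the exponent in (1) by at most $a$ at every $\sigma$ changes $\tau_{rel}$ by a factor $e^{O(a)}$. We call the latter fact *comparison*. We also need the following result of Guo, Spielman and Zhang (see also Wang [22]).

▶ **Proposition 1** ([12, Theorem 3]). *Let $J$ be symmetric with zero diagonal, and suppose that the largest eigenvalue $\lambda$ of $(\tanh J_{ij})_{i,j}$ is less than $1$. For every $b\in\mathbb R^n$, the measure proportional to $\exp(\frac12\sigma^{\top}J\sigma+b\cdot\sigma)$ satisfies $(1-\lambda)\mathrm{Var}f\le\mathcal D(f)$ for all $f$.*

### 2.3 Graphons and Free Energy

A graphon is a symmetric measurable $W:[0,1]^2\to[0,1]$. It is a *step graphon* if it is constant on the products of the parts of a finite partition of $[0,1]$. Let $T_W$ be its integral operator, and put
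$$\lambda_-(W)=\sup_{\|f\|_2=1}-\langle f,T_Wf\rangle.$$
The graph $G_n$ always has $n$ vertices, and $G_n\to W$ means convergence in cut distance. The vertices can then be ordered so that the step graphons $W_{G_n}$ satisfy $\|W_{G_n}-W\|_\square\to0$ [19, Theorem 11.59].

Let $\mathcal M$ be the set of measurable $m:[0,1]\to[-1,1]$, which is compact in the weak topology of $L^2$. The free energy of $m$ is
$$\mathcal F(m)=\frac\beta2\langle m,T_Wm\rangle+\int I(m),\qquad I(t)=\tfrac{1+t}2\log\tfrac{1+t}2+\tfrac{1-t}2\log\tfrac{1-t}2.$$
The first term is weakly continuous and the second is lower semicontinuous. So the minimizers, called *dominant phases*, form a nonempty compact set.

We call $m$ *critical* if $m=\tanh h$, where $h=-\beta T_Wm$. Every minimizer is critical. Indeed, $\tanh h$ uniquely minimizes $t\mapsto I(t)-ht$, so otherwise moving $m$ slightly towards $\tanh h$ would lower $\mathcal F$.

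### 2.4 Obtuse Graphs

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|x\|$ be the distance from $x$ to $0$ in $\mathbb T$.

▶ **Definition 2.** The *obtuse graphon* is $W_\circ(x,x')=\mathbf 1\{\|x-x'\|>1/4\}$. For $\mathbf x\in\mathbb T^n$, the graph $G(\mathbf x)$ has the edge $\{i,j\}$ when $W_\circ(x_i,x_j)=1$.

Let $\delta$ be the empirical measure of $\mathbf x$ minus Lebesgue measure. The *discrepancy* is $\Delta=n\sup_A|\delta(A)|$, where $A$ ranges over arcs. Always $\Delta\ge1$, with equality for equally spaced points. Koksma's inequality [15] states that
$$\Big|\int f\,d\delta\Big|\le \mathrm{TV}(f)\,\frac\Delta n,\tag{2}$$
where $\mathrm{TV}$ is total variation. After sorting the points, $W_{G(\mathbf x)}$ and $W_\circ$ differ on a set of measure $O(\Delta/n)$. Hence $G(\mathbf x)\to W_\circ$ whenever $\Delta=o(n)$.

The function $K(x)=-\beta\,\mathbf 1\{\|x\|>1/4\}$ has Fourier coefficients
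$$\hat K(0)=-\frac\beta2,\qquad\hat K(k)=\frac{\beta\sin(\pi k/2)}{\pi k}\quad(k\ne0).\tag{3}$$
In particular $\lambda_-(W_\circ)=1/\pi$.

Let $\ell(k)=\int_0^{\pi/2}(1-k^2\sin^2t)^{-1/2}dt$. For $\beta>\pi$ there is a unique $\kappa\in(0,1)$ with $\ell(\kappa)=\beta/2$. Using the Jacobi elliptic sine, define the smooth functions
$$m_*(x)=\kappa\,\mathrm{sn}(2\beta x,\kappa),\qquad L(x)=-\tfrac12\log\big(1-m_*(x)^2\big).$$
The function $m_*$ is odd, has least period $1$, and satisfies $m_*(1/4)=\kappa$.

## 3 Main Results and Related Works

### 3.1 Results for Mixing Time

If $\beta\lambda_-(W)<1$, then Proposition 1 and the convergence of eigenvalues [5] give $\tau_{rel}(G_n)=O(n)$. Our results concern the other side of this threshold.

▶ **Theorem 3.** *Consider the model (1) on graphs $G_n\to W$, with $\beta\lambda_-(W)>1$.*

1. *Both $\tau_{rel}(G_n)$ and $\tau_{mix}(G_n)$ are $\Omega(n^2)$.*
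2. *If $W$ is a step graphon, both are $e^{\Omega(n)}$.*

▶ **Theorem 4.** *Fix $\beta>\pi$.*

1. *For equally spaced points, $\tau_{mix}(G(\mathbf x))=\Theta(n^2)$.*
2. *There is a sequence $G_n\to W_\circ$ with $\tau_{mix}(G_n)=\Theta(T(n))$ if and only if $T(n)=\Omega(n^2)$ and $\log T(n)=o(n)$.*
3. *For independent uniform points, $n^{-1/2}\log\tau_{mix}(G(\mathbf x))$ converges in distribution to $\max\Xi-\min\Xi$, which is almost surely positive. Here $\Xi$ is the continuous centered Gaussian process on $\mathbb T$ with covariance $\mathrm{Cov}(L(X-\theta),L(X-\theta'))$, for $X$ uniform.*

These examples come from one formula. The free energy of the phase $m_*(\cdot-\theta)$ on the finite graph $G(\mathbf x)$ is
$$U(\theta)=\frac\beta n\sum_{\{i,j\}\in E}m_*(x_i-\theta)m_*(x_j-\theta)+\sum_iI(m_*(x_i-\theta)).$$

▶ **Theorem 5.** *For every $\beta>\pi$ there are $\varepsilon>0$ and $n_0$ such that the following holds. If $n\ge n_0$ and $\Delta\le\varepsilon n$, then on $G(\mathbf x)$ we have $\tau_{mix}=\Theta(\tau_{rel})$ and*
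$$\tau_{mix}=e^{O(1+\Delta^2/n)}\;n^2\int_{\mathbb T}e^{U}\int_{\mathbb T}e^{-U}.$$
*The implied constants depend only on $\beta$.*

When $\Delta=O(\sqrt n)$, this determines the mixing time up to a constant factor.

Recent fast mixing results for antiferromagnets under spectral conditions [12, 21] apply on the high temperature side. The exponential lower bounds of Mikulincer and Sohn [21] concern random graphs of degree $d$ with couplings of order at least $d^{-1/2}$, far stronger than $\beta/n$. Polynomial relaxation along a manifold of minimizers is known for Langevin dynamics, in the mean-field $O(N)$ model [4] and for a class of Euclidean potentials [11]. Our examples have two-valued spins on unweighted graphs, and we obtain matching bounds on the worst-case mixing time. The product $\int e^U\int e^{-U}$ is familiar from diffusion in a periodic potential [18].

### 3.2 Results for Phase Diagram

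For a critical $m$, put $D=1-m^2$. The Hessian of $\mathcal F$ at $m$ is the form $H_m(v)=\int v^2/D+\beta\langle v,T_Wv\rangle$ on $L^2$.

▶ **Theorem 6.**

1. *For a step graphon and any $\beta$, there are finitely many critical points.*
2. *For $W_\circ$ and $\beta>\pi$, the minimizers of $\mathcal F$ are exactly the translates of $m_*$. At a minimizer $m$, the form $H_m$ is nonnegative and vanishes only on multiples of $m'$. At every other critical point it takes a negative value.*

Circles of dominant phases in Ising systems go back to Eisele and Ellis [9]. Bovier, van Enter and Niederhauser [6] showed that disorder selects a pair of phases from such a circle in a Gaussian Hopfield model. Theorem 4.3 is a dynamical consequence of the same mechanism. These works concern equilibrium. For worst-case mixing we must also exclude metastable states, which Theorem 6.2 does for all $\beta>\pi$.

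## 4 Organization

Section 5 writes the Gibbs measure of an obtuse graph as a finite-dimensional mixture of rapidly mixing measures. Section 6 proves Theorem 6. Section 7 proves the upper bound in Theorem 5, and Section 8 proves the matching lower bound and Theorem 3. Section 9 proves Theorem 4. Two lemmas from Section 5 are proved in the Appendix.

Whenever we work with $W_\circ$, we fix $\beta>\pi$, and $c,C$ denote positive constants that depend only on $\beta$. In proving Theorem 5 we assume $\Delta\le\varepsilon n$ and $n\ge n_0$, with $\varepsilon$ and $n_0$ chosen after these constants.

## 5 Decomposing the Gibbs Measure

We apply the Hubbard–Stratonovich transform to the large positive eigenvalues only, following [14] (see also [3]). By (3), the set $\Lambda=\{k\ge1:\hat K(k)>1/2\}$ is finite, contains $1$, and consists of odd numbers. Put $d=2|\Lambda|$ and
$$\psi(x)=\Big(\sqrt{2\hat K(k)}\,(\cos2\pi kx,\sin2\pi kx)\Big)_{k\in\Lambda}\in\mathbb R^d.$$
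Then $K(x-x')=K_0(x-x')+\psi(x)\cdot\psi(x')$, where $K_0$ has bounded variation and all its Fourier coefficients are at most $1/2$. Also $\psi(x+\theta)=R_\theta\psi(x)$ for a group of rotations with $R_{1/2}=-\mathrm{Id}$.

Let $Y(\sigma)=\frac1n\sum_i\sigma_i\psi(x_i)$. Let $J_{ij}=K_0(x_i-x_j)/n$ for $i\ne j$, and $J_{ii}=0$. Draw $\sigma\sim\mu$, and then draw $y\sim N(Y(\sigma),\mathrm{Id}/n)$. Expanding the Gaussian density shows that the law of $\sigma$ given $y$ is
$$\mu_y(\sigma)=Z(y)^{-1}\exp\big(\tfrac12\sigma^\top J\sigma+n\,y\cdot Y(\sigma)\big).$$
The law of $y$ is the even measure
$$\nu(dy)\propto e^{-nV_n(y)}dy,\qquad V_n(y)=\tfrac12|y|^2-\tfrac1n\log Z(y).$$
With $\Psi m=\int m\psi$, the continuum version of $V_n$ is
$$V(y)=\min_{m\in\mathcal M}\big\{\mathcal F(m)+\tfrac12|y-\Psi m|^2\big\}.\tag{4}$$

▶ **Lemma 7.** *The minimizer $m_y$ in (4) is unique and satisfies $m_y=\tanh(K_0*m_y+y\cdot\psi)$. The function $V$ is smooth with bounded Hessian, $\nabla V(y)=y-\Psi m_y$, and*
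$$w^\top\nabla^2V(y)w=\min_{v\in L^2}\Big\{\int\frac{v^2}{1-m_y^2}-\langle v,K*v\rangle+|w-\Psi v|^2\Big\}.\tag{5}$$

▶ **Lemma 8.** *The following hold uniformly in $y\in\mathbb R^d$.*

1. *$\mathrm{Var}_{\mu_y}f\le C\mathcal D_{\mu_y}(f)$ for all $f$.*
2. *$|\nabla V_n-\nabla V|\le C\Delta/n$ and $\|\nabla^2V_n-\nabla^2V\|\le C(\Delta/n+n^{-1/2})$.*
3. *For the vector $m$ with entries $m_i=m_y(x_i)$,*
$$nV_n(y)=\frac\beta n\sum_{\{i,j\}\in E}m_im_j+\sum_iI(m_i)+\frac n2|y-Y(m)|^2+O\Big(1+\frac{\Delta^2}n\Big).$$

Both proofs are in the Appendix.

## 6 Phase Diagram

**Proof of Theorem 6.1.** We use Ax's theorem [2]: if $r\ge1$ and $z_1,\dots,z_r\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(z_1,\dots,z_r,e^{z_1},\dots,e^{z_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

At a critical point, $h$ is constant on each step. Its vector of values solves $h=A\tanh h$ for a fixed matrix $A$. The real solutions form a compact set. If this set is infinite, one of its points is non-isolated in the complex analytic set of solutions. By curve selection there is a nonconstant holomorphic germ $h(t)$ of solutions through that point.

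From the functions $h_i(t)-h_i(0)$ choose a basis $z_1,\dots,z_r$ of their $\mathbb Q$-span. Each $e^{h_i}$ is algebraic over $\mathbb C(e^{z_1},\dots,e^{z_r})$, and hence so is each $\tanh h_i$. By the equation, so is each $h_i$. The transcendence degree above is therefore at most $r$, a contradiction. ◀

**Proof of Theorem 6.2.** Call $v$ *antiperiodic* if $v(x+\frac12)=-v(x)$. From $K*v(x)=-\beta\int_{x+1/4}^{x+3/4}v$ we obtain
$$K*v(x)+K*v(x+\tfrac12)=-\beta\int v.\tag{6}$$
For continuous antiperiodic $v$ we also obtain
$$(K*v)'(x)=2\beta v(x+\tfrac14).\tag{7}$$

**The critical points.** Let $m=\tanh h$ with $h=K*m$. The sum $\tanh a+\tanh b$ has the sign of $a+b$. So by (6), $m(x)+m(x+\frac12)$ has the sign of $-\int m$ for every $x$. Integrating gives $\int m=0$, and thus $h$ and $m$ are antiperiodic.

As in the reduction of Kaplan and Yorke [13], put $p=h$ and $q=h(\cdot+\frac14)$. By (7),
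$$p'=2\beta\tanh q,\qquad q'=-2\beta\tanh p.\tag{8}$$
The product $\cosh p\cosh q$ is conserved. Write its value as $(1-k^2)^{-1/2}$ with $k\in[0,1)$. For $k>0$ the level set is a single periodic orbit, on which
$$(m')^2=4\beta^2(1-m^2)(k^2-m^2).$$
Hence $m$ is a translate of $k\,\mathrm{sn}(2\beta x,k)$, whose least period is $2\ell(k)/\beta$. This period must be $1/j$ for an integer $j\ge1$. The case $j=1$ gives the translates of $m_*$.

**Instability.** At $m=0$ we have $H_0(\cos2\pi x)=\frac12(1-\beta/\pi)<0$. Now let $j\ge2$. For $s\in[0,1]$ consider the linear system
$$w'=2\beta s\,D(x+\tfrac14)\,z,\qquad z'=-2\beta s\,D(x)\,w.\tag{9}$$
For $s>0$ every nonzero solution turns strictly clockwise, because $zw'-wz'>0$. At $s=1$ the vector $(p',q')$ is a nonzero solution of period $1/j$, so it turns through at least $4\pi$ on $[0,1]$. After translating $m$, we may assume that it turns through at least $\pi$ on $[0,\frac14]$.

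Let $M_s$ be the propagator of (9) over $[0,\frac14]$, and let $Q(w,z)=(z,-w)$ be the clockwise quarter turn. Both have determinant $1$, and $M_0=\mathrm{Id}$. By continuity, for some $s_0\in(0,1)$ the solution started at $(p'(0),q'(0))$ turns through exactly $\pi/2$. Then $Q^{-1}M_{s_0}$ has a positive eigenvalue, so its trace is at least $2$. Since $\mathrm{tr}\,Q^{-1}M_0=0$, there is $s\in(0,1)$ with $\mathrm{tr}\,Q^{-1}M_s=2$. This matrix has eigenvalue $1$. So (9) has a nonzero solution with $(w,z)(\frac14)=(z(0),-w(0))$.

Extend $w$ to $[\frac14,\frac12]$ by $w(x+\frac14)=z(x)$, and then antiperiodically. The extension is continuous. Since $D$ has period $\frac12$, it satisfies $w'=2\beta s\,(Dw)(\cdot+\frac14)$. By (7), the antiperiodic function $w-sK*(Dw)$ is constant, hence zero. Therefore
$$H_m(Dw)=(1-1/s)\int Dw^2<0.$$
A minimizer exists, and its Hessian is nonnegative, so it has $j=1$. By translation invariance all translates of $m_*$ are minimizers.

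**The null space.** Let $m$ be a minimizer and $H_m(v)=0$. Since $H_m\ge0$, we have $v=Dw$ with $w=K*v$. Multiplying (6) by $D$ and integrating gives $2\int v=-\beta\int v\int D$. So $\int v=0$ and $w$ is antiperiodic. By (7), $(w,w(\cdot+\frac14))$ is a $1$-periodic solution of (9) with $s=1$.

Let $X_k$ be a smooth family of solutions of (8), indexed by the level $k$, with $X_\kappa=(p,q)$. At $k=\kappa$, both $X_k'$ and $\partial_kX_k$ solve (9) with $s=1$. Differentiating $X_k(x+2\ell(k)/\beta)=X_k(x)$ there gives
$$\partial_kX_k(x+1)-\partial_kX_k(x)=-\tfrac2\beta\ell'(\kappa)X_\kappa'(x)\ne0.$$
The solution space has dimension two, so its $1$-periodic elements are the multiples of $X_\kappa'$. Thus $v$ is a multiple of $Dh'=m'$. ◀

▶ **Corollary 9.** *The minimizers of $V$ form the smooth embedded circle $y_\theta=R_\theta\Psi m_*$, $\theta\in\mathbb T$, and $m_{y_\theta}=m_*(\cdot-\theta)$. The Hessian of $V$ is positive definite on the normal spaces of this circle. At every other critical point of $V$ it has a negative eigenvalue.*

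**Proof.** Formula (4) identifies the minimizers and $m_{y_\theta}$. In particular the $y_\theta$ are distinct. They form an orbit of a rotation group, so the curve has constant nonzero speed.

If $\nabla V(y)=0$, then $y=\Psi m_y$. So $m_y$ is critical for $\mathcal F$ and $V(y)=\mathcal F(m_y)$. The expression minimized in (5) is then $H_{m_y}(v)+|w-\Psi v|^2$. At $y_\theta$ it is nonnegative, and it can vanish only if $w$ is a multiple of the tangent vector $\Psi m_{y_\theta}'$. At any other critical point, take $v$ with $H_{m_y}(v)<0$ and $w=\Psi v$. ◀

## 7 Upper Bound for the Mixing Time

**Coordinates near the circle.** Let $N$ be the normal space at $y_0$. For a small constant $r$, the map $(\theta,z)\mapsto R_\theta(y_0+z)$, with $z\in N$ and $|z|<r$, parametrizes an open tube $\Gamma$. The map and its inverse have bounded derivatives, and the Jacobian depends only on $z$. Let $\Gamma'$ be the part with $|z|<r/2$.

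Choose $r$ so that $\nabla_z^2V\ge c\,\mathrm{Id}$ on $\Gamma$. By Lemma 8.2, the negative log-density of $z$ given $\theta$, under $\nu(\cdot\mid\Gamma)$, has Hessian at least $cn\,\mathrm{Id}$ on a ball. The Brascamp–Lieb inequality [7] gives
$$\mathrm{Var}(g\mid\theta)\le\frac Cn\,\mathbb E\big[|\nabla_zg|^2\mid\theta\big].\tag{10}$$

Outside $\Gamma'$ we have $V(y)-V(y_0)\ge c(1+|y|^2)$. For small $\varepsilon$, Lemma 8.2 gives the same bound for $V_n$ with a smaller $c$. Also $\int e^{-n(V_n-V_n(y_0))}\ge cn^{-d}$, since $\nabla V_n$ is bounded near $y_0$. Hence
$$\nu(\mathbb R^d\setminus\Gamma')\le e^{-cn}.\tag{11}$$

Let $\rho$ be the density of $\theta$ under $\nu(\cdot\mid\Gamma)$, and define
$$\mathcal R=\int_{\mathbb T}\frac{d\theta}{\rho(\theta)}\ge1.$$
We will show that $\tau_{rel}$ and $\tau_{mix}$ are both $\Theta(n^2\mathcal R)$. Theorem 5 then follows from the next lemma.

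▶ **Lemma 10.** *We have $|U'|\le C\Delta$ and $\mathcal R=e^{O(1+\Delta^2/n)}\int e^U\int e^{-U}\le e^{C\Delta}$.*

**Proof.** Expand $U$ around Lebesgue measure, using $I(m_*)-m_*(K*m_*)=-L-\log2$. This gives
$$U(\theta)=n\mathcal F(m_*)-n\int L(x-\theta)\,\delta(dx)-\frac n2B_\theta(\delta,\delta),\tag{12}$$
where
$$B_\theta(\alpha,\alpha')=\iint K(x-x')\,m_*(x-\theta)\,m_*(x'-\theta)\,\alpha(dx)\,\alpha'(dx').$$
Differentiate in $\theta$ and apply (2). In the last term, apply it to the inner integral and use $|\delta|(\mathbb T)\le2$ for the outer one. This proves $|U'|\le C\Delta$.

Since $\nabla V(y_\theta)=0$, Lemma 8.2 gives
$$cn|z|^2-C\Delta|z|\le nV_n(\theta,z)-nV_n(y_\theta)\le Cn|z|^2+C\Delta|z|.$$
At $y=y_\theta$, inequality (2) gives $|y-Y(m)|=O(\Delta/n)$ in Lemma 8.3. So $nV_n(y_\theta)=U(\theta)+O(1+\Delta^2/n)$. Integrating over $z$ shows that $\rho(\theta)$ equals $\exp(-U(\theta)+O(1+\Delta^2/n))$ times a factor independent of $\theta$. That factor cancels in $\mathcal R=\int\rho\int\rho^{-1}$. ◀

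The next lemma shows that the other critical points are not traps. Its proof is a version of the Lyapunov argument used near saddles in [20].

▶ **Lemma 11.** *For smooth bounded $g$ with bounded gradient,*
$$\int_{\Gamma^c}g^2\,d\nu\le\frac Cn\int(|\nabla g|^2+g^2)\,d\nu.$$

**Proof.** The critical points of $V$ outside $\Gamma'$ form a compact set. By Corollary 9, at each of them some positive definite matrix $A$ has $\mathrm{tr}(A\nabla^2V)<0$. Glue these matrices with a partition of unity and rescale. We get a smooth symmetric matrix field $A$, constant outside a compact set, with $c\,\mathrm{Id}\le A\le\frac12\mathrm{Id}$. It satisfies $\mathrm{tr}(A\nabla^2V)\le-c$ on an open neighborhood $\mathcal O$ of those critical points. Outside $\mathcal O\cup\Gamma'$ we have $|\nabla V|\ge c$. By Lemma 8.2 the last two bounds also hold for $V_n$, with a smaller $c$.

Put $X=nA\nabla V_n$. Expanding $\int|\nabla u-uX|^2d\nu\ge0$ and integrating by parts gives $\int|\nabla u|^2d\nu\ge\int\omega u^2d\nu$, where
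$$\omega=n\nabla V_n\cdot X-|X|^2-\mathrm{div}X\ge cn^2|\nabla V_n|^2-n\,\mathrm{tr}(A\nabla^2V_n)-C.$$
The Hessian of $V_n$ is bounded, so $\omega\ge cn$ outside $\Gamma'$. Take $u=\chi g$, where $\chi$ is a fixed smooth cutoff equal to $0$ on $\Gamma'$ and to $1$ outside $\Gamma$. ◀

▶ **Lemma 12.** *If $f:\{\pm1\}^n\to\mathbb R$ vanishes outside a set $S$ with $\mu(S)\le1/2$, then*
$$\mu(f^2)\le C\big(1+n\mathcal R\,\mu(S)\big)\,\mathcal D(f).$$

**Proof.** We work with the joint law of $(\sigma,y)$. Let $g(y)=\mu_y(f)$. Lemma 8.1 and the law of total variance give
$$\mathbb E(f-g)^2\le C\,\mathbb E\,\mathcal D_{\mu_y}(f)\le C\mathcal D(f).\tag{13}$$
We have $\nabla g=n\,\mathrm{Cov}_{\mu_y}(f,Y)$, and by Lemma 8.1 each coordinate of $Y$ has variance $O(1/n)$ under $\mu_y$. So
$$\int|\nabla g|^2d\nu\le Cn\,\mathcal D(f).\tag{14}$$
Together with Lemma 11, these bounds give
$$\mathbb E[f^2\mathbf 1_{y\notin\Gamma}]\le C\mathcal D(f)+\tfrac Cn\mu(f^2).\tag{15}$$

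On the tube let $\bar g(\theta)=\mathbb E[g\mid\theta]$. By (10), (13) and (14),
$$\mathbb E[(f-\bar g)^2\mathbf 1_{y\in\Gamma}]\le C\mathcal D(f).\tag{16}$$
The event $\{y\in\Gamma,\ \sigma\notin S\}$ has probability at least $1/3$, and $f=0$ on it. Therefore $\min\bar g^2\le C\mathcal D(f)$. Next,
$$\bar g'(\theta)=\mathbb E[\partial_\theta g\mid\theta]-n\,\mathrm{Cov}(g,\partial_\theta V_n\mid\theta).$$
Since $\nabla_z\partial_\theta V_n$ is bounded on $\Gamma$, (10) gives $\bar g'(\theta)^2\le C\,\mathbb E[|\nabla g|^2\mid\theta]$. By Cauchy–Schwarz and (14),
$$\Big(\int|\bar g'|\Big)^2\le\mathcal R\int\rho\,(\bar g')^2\le Cn\mathcal R\,\mathcal D(f).$$
Thus $\max\bar g^2\le Cn\mathcal R\,\mathcal D(f)$. By (16),
$$\mathbb E[f^2\mathbf 1_{y\in\Gamma}]\le C\mathcal D(f)+2\mu(S)\max\bar g^2.$$
Add (15) and absorb its last term into the left side. ◀

**Proof of the upper bound in Theorem 5.** Apply Lemma 12 to the positive and negative parts of $f$ minus a median. This gives $\tau_{rel}\le Cn^2\mathcal R$.

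For the mixing time we use the spectral profile method [10]. Let $f_t$ be the density of the chain at time $t$ with respect to $\mu$, and let $s_t=\mu(f_t^2)$. Then $s_0\le e^{Cn}$. Since $P$ is positive semidefinite, $s_{t+1}\le s_t-\mathcal D(f_t)/n$.

Suppose $s_t\ge8$. The function $(f_t-s_t/4)_+$ has support of measure at most $4/s_t$, second moment at least $s_t/2$, and Dirichlet form at most $\mathcal D(f_t)$. Lemma 12 gives
$$\mathcal D(f_t)\ge\frac{c\,s_t}{1+n\mathcal R/s_t}.$$
So for $k\ge3$, the sequence $s_t$ spends at most $Cn(1+n\mathcal R2^{-k})$ steps in $[2^k,2^{k+1}]$. Summing over $k\le Cn$, we reach $s_t\le8$ within $Cn^2\mathcal R$ steps. After $O(\tau_{rel})$ more steps, $s_t-1\le1/4$, and the total variation distance is at most $1/4$. Hence $\tau_{mix}\le Cn^2\mathcal R$. ◀

## 8 Lower Bounds for the Mixing Time

### 8.1 Obtuse Graphs

**Proof of the lower bound in Theorem 5.** In the tube, $y\mapsto-y$ is the map $(\theta,z)\mapsto(\theta+\frac12,z)$. Since $\nu$ is even, $\rho$ has period $\frac12$. Fix a smooth cutoff $\chi(z)$, equal to $1$ for $|z|\le r/2$ and compactly supported in $|z|<r$. Define
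$$g(\theta,z)=\chi(z)\exp\Big(\frac{2\pi\mathrm i}{\mathcal R}\int_0^\theta\frac{dt}{\rho(t)}\Big),$$
and $g=0$ outside $\Gamma$. This function is smooth and odd. By (11) and Lemma 10, for small $\varepsilon$,
$$\int|\nabla g|^2d\nu\le C/\mathcal R+Ce^{-cn}\le C/\mathcal R.$$

Let $f(\sigma)=\mathbb E[g(y)\mid\sigma]$. It is odd, so it has mean zero. The Gaussian Poincaré inequality gives
$$\mathrm{Var}_\mu f\ge\int|g|^2d\nu-\frac1n\int|\nabla g|^2d\nu\ge\frac12.$$
Write $f(\sigma)=\tilde g(Y(\sigma))$, where $\tilde g$ is the convolution of $g$ with $N(0,\mathrm{Id}/n)$. Applying Cauchy–Schwarz to the Gaussian likelihood ratio gives
$$|\nabla\tilde g(Y(\sigma)+\eta)|^2\le e^{n|\eta|^2}\,\mathbb E\big[|\nabla g|^2\mid\sigma\big].$$
One spin flip moves $Y$ by $O(1/n)$. Integrating along this move and summing over the spins yields
$$\mathcal D(f)\le\frac Cn\int|\nabla g|^2d\nu\le\frac C{n\mathcal R}.$$
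Taking the real or imaginary part of $f$ shows that $\tau_{rel}\ge cn^2\mathcal R$. The same bound follows for $\tau_{mix}$, which completes the proof of Theorem 5. ◀

### 8.2 General Graphons

**Proof of Theorem 3.** An eigenfunction $\phi$ of $T_W$ with eigenvalue $-\lambda_-(W)$ is bounded, and
$$\mathcal F(t\phi)-\mathcal F(0)=\tfrac12t^2\big(1-\beta\lambda_-(W)\big)\|\phi\|_2^2+O(t^4).$$
So $0$ is not a minimizer.

Order the vertices as in Section 2.3, and view $\sigma$ as a step function in $\mathcal M$. The exponent in (1) equals $-\frac{\beta n}2\langle\sigma,T_W\sigma\rangle+o(n)$, uniformly in $\sigma$. The weak topology on $\mathcal M$ is induced by the metric $\sup_t|\int_0^t(m-\tilde m)|$. In this metric, uniform spins satisfy a large deviation principle with rate $\int I(m)+\log2$, by Mogulskii's theorem [8, Theorem 5.1.2]. By Varadhan's lemma [8], the Gibbs measures satisfy one with rate $\mathcal F-\min\mathcal F$. Therefore
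$$\mu(A)\le e^{-\Omega(n)}\quad\text{for every closed }A\subset\mathcal M\text{ containing no minimizer.}\tag{17}$$

**Part 1.** The open sets $\{m:|\int_0^tm|>\eta\}$ cover $\mathcal M\setminus\{0\}$, so finitely many of them cover the minimizers. By (17) there are $t_1,\dots,t_k$ and $\eta>0$ such that $\max_j|\int_0^{t_j}\sigma|>\eta$ with probability tending to $1$. So for each large $n$, one of the odd functions $f(\sigma)=\int_0^{t_j}\sigma$ has variance at least $\eta^2/(2k)$. Since $\mathcal D(f)\le1/n$, we get $\tau_{rel}=\Omega(n^2)$.

**Part 2.** By Theorem 6.1 there are finitely many minimizers, and all are nonzero. Choose $\phi$ with $|\phi|\le1$ that is orthogonal to none of them. By (17), $\mu(|\langle\phi,\sigma\rangle|\le\eta)\le e^{-\Omega(n)}$ for some $\eta>0$. The odd function $f=\mathrm{sign}\langle\phi,\sigma\rangle$ has variance $1-o(1)$. A spin flip can change it only if $|\langle\phi,\sigma\rangle|\le2/n$. Hence $\mathcal D(f)\le e^{-\Omega(n)}$ and $\tau_{rel}=e^{\Omega(n)}$.

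In both cases the bound on $\tau_{mix}$ follows from Section 2.2. ◀

## 9 Examples at Every Low Temperature

We now prove Theorem 4. Write $\mathrm{osc}\,U=\max U-\min U$. Since $|U'|\le C\Delta$, the product $\int e^U\int e^{-U}$ lies between $c\Delta^{-2}e^{\mathrm{osc}\,U}$ and $e^{\mathrm{osc}\,U}$. So under the assumptions of Theorem 5,
$$\log\tau_{mix}=2\log n+\mathrm{osc}\,U+O\big(\log(2\Delta)+\Delta^2/n\big),\tag{18}$$
and the same holds for $\tau_{rel}$.

### 9.1 Example of Quadratic Mixing

For equally spaced points, $\Delta=1$ and $\mathrm{osc}\,U=O(1)$. Then (18) gives Theorem 4.1. ◀

### 9.2 Examples of All Intermediate Rates

Let $G_n\to W_\circ$. Theorem 3 gives $\tau_{mix}(G_n)=\Omega(n^2)$. After ordering the vertices, $G_n$ and the equally spaced obtuse graph differ by $o(1)$ in cut norm, so their exponents in (1) differ by $o(n)$. Comparison gives $\tau_{mix}(G_n)\le e^{o(n)}$. This proves necessity in Theorem 4.2.

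For sufficiency, define $\mathbf x^{(k)}$ by $x_i=1/4$ for $i\le k$ and $x_i=i/n$ for $i>k$. Then $\Delta\le k+1$. Write $\delta=\delta^0+\delta^1$, where $\delta^0$ belongs to the equally spaced points and $|\delta^1|(\mathbb T)\le2k/n$. By (2), the terms of (12) involving $\delta^0$ are $O(1)$. Also $nB_\theta(\delta^1,\delta^1)=O(k^2/n)$. Hence
$$U(\theta)=n\mathcal F(m_*)-k\big(L(\tfrac14-\theta)-L(-\theta)\big)+O(1+k^2/n).$$
With $\gamma=L(1/4)>0$, this gives $U(\frac14)-U(0)=2\gamma k+O(1+k^2/n)$.

Given $T$ as in the theorem, put $k_n=\lceil\gamma^{-1}\log T(n)\rceil$. Then $k_n\to\infty$ and $k_n=o(n)$. By (18), $\tau_{rel}(G(\mathbf x^{(k_n)}))\ge T(n)$ for large $n$. Let $k\le k_n$ be the least index with $\tau_{rel}(G(\mathbf x^{(k)}))\ge T(n)$, and take $G_n=G(\mathbf x^{(k)})$. Then $G_n\to W_\circ$.

If $k=0$, then $\tau_{rel}(G_n)=O(n^2)=O(T(n))$. If $k>0$, compare with $\mathbf x^{(k-1)}$. Moving one point changes the exponent in (1) by at most $\beta$, so again $\tau_{rel}(G_n)=O(T(n))$. By Theorem 5, $\tau_{mix}(G_n)=\Theta(\tau_{rel}(G_n))=\Theta(T(n))$. ◀

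### 9.3 Random Graphs

Let the $x_i$ be independent and uniform. By Donsker's theorem, $\alpha_n(x)=\sqrt n\,\delta([0,x])$ converges to a Brownian bridge $\alpha$. In particular $\Delta/\sqrt n$ is bounded in probability. So (18) applies with probability tending to $1$, and its error is $O(\log n)$ in probability.

Put $Q(\theta)=nB_\theta(\delta,\delta)$. It has the form $\frac1n\sum_{i,j}F_\theta(x_i,x_j)$, where $F_\theta$ is symmetric, uniformly bounded, and has mean zero in each variable. Terms belonging to distinct unordered pairs are orthogonal, so $\mathbb E\,Q(\theta)^2\le C$. The same argument applies to $Q'$. Therefore $\mathbb E\sup|Q|\le\mathbb E\int(|Q|+|Q'|)\le C$.

Integrating by parts in (12) now gives, uniformly in $\theta$ and in probability,
$$\frac{U(\theta)-n\mathcal F(m_*)}{\sqrt n}=\int_0^1L'(x-\theta)\,\alpha_n(x)\,dx+o(1).$$
The right side converges in distribution in $C(\mathbb T)$ to $\Xi(\theta)=\int L'(x-\theta)\alpha(x)\,dx$, which has the stated covariance. The limit law follows from (18). Finally, $\Xi(0)-\Xi(\frac14)$ is Gaussian with variance $\int(L(x)-L(x-\frac14))^2dx>0$, so the limit is almost surely positive. This proves Theorem 4.3. ◀

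## References

1. R. Acharyya and D. Štefankovič. Glauber dynamics for Ising model on convergent dense graph sequences. *APPROX/RANDOM*, 2017.
2. J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93, 1971.
3. R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 276, 2019.
4. S. Becker and A. Menegaki. Spectral gap in mean-field $\mathcal O(n)$-model. arXiv:1909.12241.
5. C. Borgs, J. Chayes, L. Lovász, V. Sós, and K. Vesztergombi. Convergent sequences of dense graphs II. *Annals of Mathematics*, 176, 2012.
6. A. Bovier, A. van Enter, and B. Niederhauser. Stochastic symmetry-breaking in a Gaussian Hopfield model. *Journal of Statistical Physics*, 95, 1999.
7. H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.
8. A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.
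9. T. Eisele and R. Ellis. Symmetry breaking and random waves for magnetic systems on a circle. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 63, 1983.
10. S. Goel, R. Montenegro, and P. Tetali. Mixing time bounds via the spectral profile. *Electronic Journal of Probability*, 11, 2006.
11. Y. Gong, N. He, and Z. Shen. Poincaré inequality for local log-Polyak–Łojasiewicz measures: non-asymptotic analysis in low-temperature regime. arXiv:2501.00429.
12. H. Guo, D. Spielman, and X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639.
13. J. Kaplan and J. Yorke. Ordinary differential equations which yield periodic solutions of differential delay equations. *Journal of Mathematical Analysis and Applications*, 48, 1974.
14. F. Koehler, H. Lee, and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*, 2022.
15. L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.
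16. D. Levin, M. Luczak, and Y. Peres. Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. *Probability Theory and Related Fields*, 146, 2010.
17. D. Levin, Y. Peres, and E. Wilmer. *Markov Chains and Mixing Times*. AMS, 2009.
18. S. Lifson and J. Jackson. On the self-diffusion of ions in a polyelectrolyte solution. *Journal of Chemical Physics*, 36, 1962.
19. L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.
20. G. Menz and A. Schlichting. Poincaré and logarithmic Sobolev inequalities by decomposition of the energy landscape. *Annals of Probability*, 42, 2014.
21. D. Mikulincer and Y. Sohn. Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803.
22. S. Wang. Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159.

## 10 Appendix

### 10.1 Preliminaries

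▶ **Fact 13.** *Let $A\le\frac34\mathrm{Id}$ be a bounded self-adjoint operator on $L^2(\mathbb T)$ or $\mathbb R^n$. Let $D$ be multiplication by a function with values in $[0,1]$. If $a=D(Aa+b)+e$, then $\|a\|\le4\|b\|+(1+4\|A\|)\|e\|$.*

**Proof.** Put $\tilde a=a-e=D(A\tilde a+Ae+b)$. Since $D^2\le D$,
$$\|\tilde a\|^2\le\langle\tilde a,A\tilde a+Ae+b\rangle\le\tfrac34\|\tilde a\|^2+\|\tilde a\|\,\|Ae+b\|.\qquad◀$$

### 10.2 Proof of Lemma 7

The functional in (4) equals
$$\tfrac12|y|^2-y\cdot\Psi m-\tfrac12\langle m,K_0*m\rangle+\int I(m).$$
It is strictly convex, because $I''\ge1$ and $\hat K_0\le\frac12$. As in Section 2.3, its minimizer satisfies
$$m_y=\tanh h_y,\qquad h_y=K_0*m_y+y\cdot\psi.$$
By convexity this equation has no other solution.

Put $D=1-m_y^2$. The linearization of the equation for $h_y$ is $f\mapsto f-K_0*(Df)$. On $C(\mathbb T)$ this is the identity minus a compact operator. It is injective by Fact 13, applied to $a=Df$, and hence invertible. By the implicit function theorem, $y\mapsto h_y$ is smooth. So $V$ is smooth and $\nabla V=y-\Psi m_y$.

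For a unit vector $w$, put $\phi=w\cdot\psi$ and $u=\partial_wm_y$. Then
$$u=D(K_0*u+\phi),\qquad w^\top\nabla^2V(y)w=1-\langle\phi,u\rangle.\tag{19}$$
The expression minimized in (5) is $1-2\langle\phi,v\rangle+\int v^2/D-\langle v,K_0*v\rangle$. It is strictly convex, and by (19) its minimizer is $u$ and its minimum is $1-\langle\phi,u\rangle$. This proves (5). Fact 13 gives $\|u\|_2\le C$, so the Hessian is bounded. ◀

We also need the following bound, uniform in $y$ and $w$:
$$\mathrm{TV}(m_y)+\|u\|_\infty+\mathrm{TV}(u)\le C.\tag{20}$$
Convolution with $K_0$ maps $L^2$ boundedly into $L^\infty$, and $L^\infty$ boundedly into the Lipschitz functions. So $K_0*m_y$ is uniformly bounded and Lipschitz, which gives
$$|m_y'|\le C+C\,\big|(\tanh(y\cdot\psi))'\big|.$$
The trigonometric polynomial $y\cdot\psi$ has a bounded number of intervals of monotonicity. Hence $\mathrm{TV}(m_y)\le C$. The bounds on $u$ now follow from (19) and $\|u\|_2\le C$.

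### 10.3 Proof of Lemma 8

**Part 1.** Fix a partial Fourier sum $K_1$ of $K_0$ with $\|K_0-K_1\|_2\le\frac1{10}$. Sample the finitely many characters occurring in $K_1$ at the points $x_i$, and divide by $\sqrt n$. By (2), the resulting vectors have Gram matrix $\mathrm{Id}+O(\Delta/n)$. So the matrix $(K_1(x_i-x_j)/n)$ has largest eigenvalue at most $\frac12+O(\Delta/n)$.

Again by (2), the corresponding matrix for $K_0-K_1$ has squared Frobenius norm at most $\frac1{100}+O(\Delta/n)$. Removing the diagonal costs $O(1/n)$. Thus $J\le\frac34\mathrm{Id}$. The entries of $J$ are $O(1/n)$, so $\|J\|\le C$, and applying $\tanh$ entrywise changes $J$ by $O(n^{-2})$ in norm. Proposition 1 proves Part 1.

**Local fields and means.** From now on expectations are under $\mu_y$. Let $h_i,m_i,D_i,b_i$ be the values of $h_y,\ m_y,\ 1-m_y^2,\ y\cdot\psi$ at $x_i$. By (2) and (20), the vector $e=Jm+b-h$ has entries $O(\Delta/n)$.

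Let $g_i=(J\sigma)_i+b_i$, so that $\mathbb E[\sigma_i\mid\sigma_{-i}]=\tanh g_i$. Put $X_i=g_i-\mathbb Eg_i$. A spin flip changes $X_i$ by $O(1/n)$, and it changes $X_i^2$ by $O(|X_i|/n+n^{-2})$. Applying Part 1 to these two functions gives
$$\mathbb EX_i^2\le C/n,\qquad\mathbb EX_i^4\le C/n^2.\tag{21}$$
Let $a=\mathbb E\sigma-m$. Then $\mathbb Eg=h+e+Ja$, and Taylor's theorem gives
$$a_i=\tanh\big(h_i+e_i+(Ja)_i\big)-\tanh h_i+O(1/n).$$
Difference quotients of $\tanh$ lie in $[0,1]$, so Fact 13 applies. Since the rows of $J$ have norm $O(n^{-1/2})$, we obtain
$$|a|\le C\Delta/\sqrt n,\qquad\mathbb Eg_i=h_i+O(\Delta/n).\tag{22}$$

**Part 2.** We have $\nabla V_n=y-Y(m)-Y(a)$. By (2) and (20), $Y(m)=\Psi m_y+O(\Delta/n)$. By (22), $Y(a)=O(\Delta/n)$. This proves the gradient bound.

For the Hessian, take $w,\phi,u$ as in (19), and put $\eta=\Delta/n+n^{-1/2}$. Let $S=\sum_i\phi(x_i)\sigma_i$ and $s_i=\mathrm{Cov}(\sigma_i,S)$. Part 1 gives $\mathrm{Var}\,S\le Cn$, so $(Js)_i=\mathrm{Cov}(g_i,S)=O(1)$. Conditioning on $\sigma_{-i}$ gives
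$$s_i=\phi(x_i)\,\mathbb E[1-\tanh^2g_i]+\mathrm{Cov}(\tanh g_i,S).$$
Expand around $\mathbb Eg_i$. By (21), the quadratic remainder contributes at most $C(\mathbb EX_i^4\,\mathrm{Var}\,S)^{1/2}=O(n^{-1/2})$ to the covariance. With (22) this yields
$$s_i=D_i\big((Js)_i+\phi(x_i)\big)+O(\eta).$$
By (2), (19) and (20), the vector $(u(x_i))_i$ satisfies the same equations with error $O(\Delta/n)$. By Fact 13 its Euclidean distance from $s$ is $O(\eta\sqrt n)$. Hence
$$w^\top\nabla^2V_n\,w=1-\frac1n\sum_i\phi(x_i)s_i=1-\langle\phi,u\rangle+O(\eta).$$
Comparing with (19) proves the Hessian bound.

**Part 3.** Put $\xi=\sigma-m$ and $Q=e\cdot\xi+\frac12\xi^\top J\xi$. Let $\mathbb E_0$ denote expectation under the product measure with means $m_i$. Expanding the exponent of $\mu_y$ around $m$ gives
$$\log Z(y)=\tfrac12m^\top Jm+b\cdot m-\sum_iI(m_i)+\log\mathbb E_0e^Q.$$
Jensen's inequality, applied under each of the two measures, gives $0=\mathbb E_0Q\le\log\mathbb E_0e^Q\le\mathbb EQ$. By (21) and (22),
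$$\mathbb EQ=e\cdot a+\tfrac12a^\top Ja+\tfrac12\sum_i\mathrm{Cov}(\tanh g_i,g_i)=O(1+\Delta^2/n).$$
Finally, $b\cdot m=n\,y\cdot Y(m)$ and
$$\tfrac12m^\top Jm+\tfrac n2|Y(m)|^2=-\frac\beta n\sum_{\{i,j\}\in E}m_im_j+O(1).$$
Substituting into $nV_n(y)=\frac n2|y|^2-\log Z(y)$ proves Part 3. ◀
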